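# Every Price Is a Precedent: Contextual Dynamic Pricing on Doubling Metrics under Fairness Across Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual pricing algorithms learn by quoting very different prices to buyers whom their own metric regards as almost identical. We ask what it costs to forbid this. In the additive valuation model of Intrinsic-VAPE, with random contexts of effective dimension $d$, we require $|p_s-p_t|\le\Lambda\rho(x_s,x_t)$ for every pair of rounds. Constraints of this kind are known to force linear regret. We determine the coefficient up to logarithms. The long-run loss per buyer is $\Lambda^{-d/2}$ for noise with a monotone hazard rate and $\Lambda^{-d/(d+2)}$ for regular noise. For general Lipschitz demand on the cube it is $\Lambda^{-d/(d+3)}+\Lambda^{-1/2}$. Intrinsic dimension therefore slows learning but reduces its permanent cost. In the first two cases we obtain the minimax regret at every horizon. In the third, two spaces of equal dimension can have different exponents.

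## 1 Introduction

A platform that personalizes prices relies on a similarity metric to generalize from one buyer to the next. An auditor can use the same metric, by opening the transaction log and looking for two similar buyers who were quoted very different prices. Standard learning algorithms fail this audit. VAPE (Tullii et al., 2024) and its extension to doubling metrics, Intrinsic-VAPE (Lemma and Detective, 2026), calibrate valuations by posting uniformly random prices inside a small cell. The latter paper suggests Lipschitz price rules as a fairness requirement. We study what happens when the entire log, experiments included, must lie on one such rule.

This requirement is the individual fairness of Dwork et al. (2012), in the form that Gupta and Kamble (2021) call *fairness across time*. Working with finitely many contexts, they showed that it makes linear regret unavoidable outside trivial cases. Positive results have accordingly weakened it:

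- to a one-sided constraint (Gupta and Kamble, 2021; Salem et al., 2021);
- to a time window (Heidari and Krause, 2018);
- to a constraint on each period's rule separately (Chen et al., 2023; Xue et al., 2026).

Das et al. (2022) study the cost of Lipschitz prices when demand is known. We know of no earlier work that determines how large the linear regret is. Yet that size decides whether the requirement is affordable.

Our starting point is geometric. If prices may vary at rate $\Lambda$, a price that is off by $w$ distorts later prices only within distance about $w/\Lambda$. Suppose that the same observation is informative within distance $r$. In dimension $d$, the seller can then run about $(\Lambda r/w)^d$ experiments before the neighborhood is used up. The cost of fairness depends on how small the ratio $w/r$ can be kept, and that depends on the demand curve.

Our main contribution is to make this tradeoff exact, up to logarithms.

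| Noise distribution | Long-run loss per buyer |
|---|---|
| Monotone hazard rate, or strongly regular | $\Lambda^{-d/2}$ |
| Regular | $\Lambda^{-d/(d+2)}$ |
| Lipschitz CDF only (contexts in a cube) | $\Lambda^{-d/(d+3)}+\Lambda^{-1/2}$ |

The first line is the least expected. After about $\Lambda^d$ buyers, a typical new buyer is already constrained by an earlier one, and valuations are known only to accuracy $\Lambda^{-d/(d+2)}$. Nevertheless the seller can keep learning at the unconstrained rate for about $\Lambda^{d(d+2)/2}$ rounds.

Several ingredients are borrowed. Refining context cells while shrinking price intervals is the design of Chen and Gallego (2021). Three-point tests are used in bandit convex optimization (Agarwal et al., 2013). Pooled increment learning is from VAPE, our feasible intervals are the envelopes of McShane (1934), and our lower bounds start from the usual bump construction (Rigollet and Zeevi, 2010). The new work is to control the regions frozen by earlier prices, which both lose revenue and block later experiments.

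**Roadmap.** Section 2 gives the model and Section 3 the structural lemmas. Section 4 presents the algorithm and Section 5 the theorems. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Model

### 2.1 Posted prices and additive valuations

In round $t$ the seller sees a context $x_t$ in a compact metric space $(\mathcal X,\rho)$, posts $p_t\in[0,1]$, and observes $o_t=\mathbf 1\{p_t\le y_t\}$. The valuation is
$$y_t=g(x_t)+\xi_t\in[0,1].$$
The noise is i.i.d., centered, and independent of the contexts. Its demand curve $D(\delta)=\mathbb P(\xi\ge\delta)$ is $L$-Lipschitz, with $L\ge5$ fixed. Both $g$ and $D$ are unknown.

Write $\pi(x,p)=pD(p-g(x))$, let $p^*(x)$ be a maximizer, and set
$$\Delta(x,p)=\pi(x,p^*(x))-\pi(x,p),\qquad R_T=\sum_{t\le T}\Delta(x_t,p_t).$$
We call $\Delta$ the *gap*. Since $\pi(x,p)\ge p(1-Lp)$, the optimal revenue is at least $v:=1/(4L)$. So are the optimal price and its purchase probability.

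### 2.2 Intrinsic geometry

We normalize the metric so that $g$ is 1-Lipschitz. If $g$ is $(L_g,\beta)$-Hölder for a metric $\rho_0$ of dimension $m$, this means taking $\rho=L_g\rho_0^\beta$, which has dimension $d=m/\beta$. Contexts are i.i.d. from a law $\mu$ for which closed balls satisfy
$$A^{-1}r^d\le\mu(B(x,r))\le Ar^d,\qquad 0<r\le1. \tag{1}$$
Some randomness is necessary, since an adversary who repeats one context would freeze the first price forever.

Condition (1) makes $\mathcal X$ doubling. Every doubling space has nested Borel partitions, at geometrically decreasing scales, whose cells contain and are contained in balls of radius comparable to the scale (Hytönen and Kairema, 2012). After enlarging $A\ge2^d$, we therefore have nested partitions $\mathcal P(r)$, $0<r\le1$, whose cells have diameter at most $r$ and mass at least $r^d/A$.

By *the cube* we mean $[0,1]^d$ with the sup norm and uniform $\mu$. There $A=2^d$ suffices.

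### 2.3 Fairness and demand classes

A policy is **$\Lambda$-fair** if, almost surely,
$$|p_s-p_t|\le\Lambda\rho(x_s,x_t)\qquad\text{for all }s,t. \tag{2}$$

For $\kappa\in[0,1]$, the noise is **$\kappa$-regular** if it is supported on an interval $[\xi_-,\xi_+]$, has a density $0<f\le L$ in the interior, and
$$\delta-\frac{D(\delta)}{f(\delta)}-\kappa\delta$$
is nondecreasing there (Cole and Roughgarden, 2014). The case $\kappa=0$ is Myerson regularity, and $\kappa=1$ is a monotone hazard rate.

Let $\mathcal R_T^\kappa(\Lambda)$ be the minimax expected regret of $\Lambda$-fair policies over $\kappa$-regular instances. Let $\mathcal R_T^{\rm Lip}(\Lambda)$ be the same quantity with no regularity assumption. Policies may use $L,A,d,\kappa,\Lambda,T$.

Constants $c,C>0$ may depend on $L,A,d,\kappa$. In Sections 3, 4 and 6 and in Proposition 4 they depend on $L$ alone.

## 3 From past prices to local constraints

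**Clipping does not spread mistakes.** The prices available at context $x$ in round $t$ are
$$F_t(x)=\{p\in[0,1]:|p-p_s|\le\Lambda\rho(x,x_s)\text{ for all }s<t\}.$$
Our policies choose an *intended price* $\tilde p_t\in[0,1]$ and post its projection onto $F_t(x_t)$. Define the *shadow* of round $s$ by
$$H_s(x)=\min\{\Delta(x,p):p\in[0,1],\ |p-\tilde p_s|\le\Lambda\rho(x,x_s)\}.$$

**Lemma 1.** *Such a policy is well defined and $\Lambda$-fair. Moreover:*

*(a) If $p\in[0,1]$ and $|p-\tilde p_s|\le\Lambda\rho(x,x_s)$ for all $s<t$, then $p\in F_t(x)$.*

*(b) If $\pi(x_t,\cdot)$ is unimodal, then $\Delta(x_t,p_t)\le\max_{s\le t}H_s(x_t)$.*

*Proof.* By induction and the triangle inequality, the intervals defining $F_t(x)$ intersect pairwise. Hence $F_t(x)$ is a nonempty closed interval.

For every $t$ there is an $s\le t$ with
$$p_t\le\tilde p_s-\Lambda\rho(x_t,x_s).$$
If $p_t\le\tilde p_t$, take $s=t$. Otherwise $p_t=p_k-\Lambda\rho(x_t,x_k)$ for some $k<t$, and the claim follows from the claim for $k$ and the triangle inequality. Symmetrically, $p_t\ge\tilde p_{s'}+\Lambda\rho(x_t,x_{s'})$ for some $s'\le t$.

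Applying both inequalities to each earlier round gives (a). For (b), suppose $p_t\ge p^*(x_t)$. Every price in the minimum defining $H_s(x_t)$ is at least $p_t$, so its gap is no smaller. The other case is symmetric. ∎

**Near-optimal prices move slowly.** For the rest of this section the noise is $\kappa$-regular. We extend $\pi(x,\cdot)$ to all real prices by the same formula.

**Lemma 2.** *The function $\pi(x,\cdot)$ is unimodal. For almost every $p$ with $\zeta:=|p-p^*(x)|\in(0,1]$,*
$$|\partial_p\pi(x,p)|\ge\tfrac12D(p-g(x))\max\Big\{\kappa\zeta,\ \frac{\Delta(x,p)}{L\zeta}\Big\}.$$

*Proof.* Revenue and demand vanish above the support of the valuation, so consider lower prices. Evaluate $D$ and $f$ at $p-g(x)$. Put $\psi=p-D/f$ inside the support and $\psi=-\infty$ below it. Then $\partial_p\pi=1$ below the support, and inside it
$$\partial_p\pi=D-pf=-f\psi=-\frac{D\psi}{p-\psi}.$$
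Since $\psi$ is nondecreasing, revenue is unimodal, with $\psi\le0$ to the left of $p^*(x)$ and $\psi\ge0$ to the right.

With $\chi=\min\{1,|\psi|\}$, the display gives $D\chi/2\le|\partial_p\pi|\le L\chi$. Regularity gives $\chi\ge\kappa\zeta$. Finally, $\chi$ is nondecreasing as $p$ moves away from $p^*(x)$, so integration gives $\Delta(x,p)\le L\zeta\chi$. ∎

**Lemma 3.** *Let $C_1=384L^3$ and $\eta\in(0,1]$. Suppose $p\in[0,1]$ satisfies $\Delta(x,p)\le\eta$ and $D(p-g(x))\ge v/4$. Then for every $x'$ there is $p'\in[0,1]$ with*
$$\Delta(x',p')\le\eta,\qquad |p'-p|\le\frac{C_1}{\kappa+\eta}\rho(x,x').$$

*Proof.* Put $b=g(x')-g(x)$, $p_1=p+b$ and $\zeta=|p_1-p^*(x')|$. The increments of $p_1$ and $p^*(x')$ over $g(x')$ both lie in $[\xi_+-1,\xi_+]$, so $\zeta\le1$. Let $q$ and $q^*$ be their purchase probabilities at $x'$. The price $p^*(x')-b$ earns $\pi(x',p^*(x'))-bq^*$ at $x$. Therefore
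$$\Delta(x',p_1)\le\Delta(x,p)+b(q^*-q)\le\eta+L|b|\zeta. \tag{3}$$

Let $\theta=128L^3/(\kappa+\eta)$. If $\zeta\le2\theta|b|$, take $p'=p^*(x')$.

Otherwise obtain $p'$ by moving from $p_1$ a distance $\theta|b|$ toward $p^*(x')$. Along the way, demand is at least $v/4$ and the distance to $p^*(x')$ lies in $[\zeta/2,\zeta]$. If the gap stayed above $\eta$, Lemma 2 would make it fall at rate at least
$$\frac v8\max\Big\{\frac{\kappa\zeta}2,\frac{\eta}{L\zeta}\Big\}\ge\frac{(\kappa+\eta)\zeta}{128L^2}.$$
It would then fall by at least $L|b|\zeta$ in total, contradicting (3).

In both cases $|p'-p|\le3\theta|b|$. If $p'<0$, replace it by $0$. ∎

## 4 The algorithm: narrowing experiments on a context tree

Fix an accuracy $\epsilon\le1/(100L)$ and a large constant $C_0$. Set
$$K=\frac{C_1}{\kappa+\epsilon},\qquad w_j=(4/5)^j,\qquad r_j=\max\Big\{\frac{w_j}{100K},\frac{\epsilon}{10L}\Big\},$$
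$$\ell=\lceil C_0\log(A\epsilon^{-d-1})\rceil,\qquad \bar n=\lfloor\ell/\epsilon^2\rfloor,\qquad J=\min\{j:w_j<\epsilon\}\le\ell.$$

### 4.1 Module I: cells and price intervals

A node at level $j$ is a cell $Q\in\mathcal P(r_j)$ together with a price interval $I_Q$ of length $w_j$. Its three *test prices* are the midpoint $z$ and $z_\pm=z\pm w_j/4$. Its neighborhood is
$$N(Q)=\{x:\operatorname{dist}(x,Q)\le2r_j\}.$$
Initially the leaves are the level-0 cells, each with interval $[0,1]$. A cell may reappear as its own only child, in which case it counts as a new node.

### 4.2 Module II: test rounds

Let $Q$ be the leaf containing $x_t$, at level $j$. Round $t$ is a *test* if $j<J$, the node has had fewer than $\bar n$ tests, and **all three** test prices belong to $F_t(x_t)$. The seller then posts one of the three uniformly at random and records the scores
$$Z^\pm=3p_to_t\big(\mathbf 1\{p_t=z\}-\mathbf 1\{p_t=z_\pm\}\big),\qquad Z^0=v-3o_t\mathbf 1\{p_t=z_+\}.$$
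Given the past and $x_t=x$, their means are
$$M^\pm(x)=\pi(x,z)-\pi(x,z_\pm),\qquad M^0(x)=v-D(z_+-g(x)).$$

After its $n$-th test, the node is *cut* if one of its three score totals exceeds $2\epsilon n+\sqrt{n\ell}$. If the total of $Z^+$ or $Z^0$ does so, we delete the top fifth of $I_Q$. Otherwise we delete the bottom fifth. The children of $Q$ become leaves and inherit the remaining interval.

A node *survives $n$ tests* if it is still uncut after its $n$-th test.

### 4.3 Module III: default rounds

Every other round is a *default round*. Among all nodes $Q'$ created so far with $x_t\in N(Q')$, choose one that has survived the most tests. The intended price is the midpoint of $I_{Q'}$, projected onto $I_Q$. It is posted after clipping to $F_t(x_t)$, and the outcome is ignored.

A leaf whose tests are blocked by a neighbor's prices can thus use what that neighbor has learned.

## 5 Main theorems: the permanent cost of learning and how to read it

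**Proposition 4 (tunable bound).** *The algorithm is $\Lambda$-fair. For $\kappa$-regular noise, with $\sigma=600K/\Lambda$,*
$$\mathbb ER_T\le CA^5\ell^3\left(\frac{(10L/\epsilon)^d}{\epsilon}+T\epsilon+\frac{T\sigma^d}{\epsilon}\right). \tag{4}$$

The first two terms are the usual costs of estimation and approximation. The third is the cost of precedents. It grows as the seller asks for more accuracy, and a longer horizon does not amortize it.

**Theorem 5 (regular demand).** *Fix $\kappa\in[0,1]$. Put $\alpha=d/2$ if $\kappa>0$, and $\alpha=d/(d+2)$ if $\kappa=0$. On every space satisfying (1), for all $T,\Lambda\ge C$,*
$$c\Big(T^{\frac{d+1}{d+2}}+T\Lambda^{-\alpha}\Big)\le\mathcal R_T^\kappa(\Lambda)\le C\Big(T^{\frac{d+1}{d+2}}+T\Lambda^{-\alpha}\Big)\log^3\min\{T,\Lambda\}.$$

**Theorem 6 (general Lipschitz demand).** *Let $d\ge1$, $\Lambda\ge C$ and $T\ge C\Lambda^d\log\Lambda$.*

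*(a) On every space satisfying (1),*
$$\mathcal R_T^{\rm Lip}(\Lambda)\le CT\big(\Lambda^{-d/(d+3)}\log\Lambda+\Lambda^{-1/2}\big).$$
*If $\rho$ is an ultrametric, the term $\Lambda^{-1/2}$ can be dropped.*

*(b) If all balls are connected, then $\mathcal R_T^{\rm Lip}(\Lambda)\ge cT\Lambda^{-d/(d+3)}$.*

*(c) On the cube, also $\mathcal R_T^{\rm Lip}(\Lambda)\ge cT\Lambda^{-1/2}$.*

All the lower bounds hold even if the seller knows $D$ and $\mu$.

**Dimension helps.** Take the cube, $\kappa=1$ and $\epsilon=(600C_1/\Lambda)^{d/2}$. Then $A=2^d$ and $\ell=O(d^2\log\Lambda)$, so (4) gives
$$\limsup_{T\to\infty}\mathbb ER_T/T\le(C/\Lambda)^{d/2}\log^3\Lambda\qquad(\Lambda\ge C),$$
with $C$ depending only on $L$. For a fixed, sufficiently large fairness constant, the permanent loss is exponentially small in the dimension.

**The loss in Theorem 5 is caused by learning.** For $\eta\le v/2$, Lemma 3 shows that the lowest price with gap at most $\eta$ is a $C_1/(\kappa+\eta)$-Lipschitz function of the context. For large $\Lambda$, an informed fair seller therefore loses arbitrarily little when $\kappa>0$, and at most $C_1/\Lambda$ per buyer when $\kappa=0$. Theorem 5 is thus unchanged if the benchmark is the best $\Lambda$-Lipschitz price rule.

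**Dimension is not the whole geometry.** The term $\Lambda^{-d/(d+3)}$ is the per-round rate of Intrinsic-VAPE at horizon $\Lambda^d$. It is forced here because a continuous price rule on a connected space must cross the valley between two revenue peaks. For $d>3$, Theorem 6 gives different exponents on the cube and on an ultrametric space of the same dimension.

## 6 Proof of Proposition 4: why precedents leave room to learn

Fairness follows from Lemma 1. We assume $\sigma\le1$, since otherwise (4) is trivial.

**Step 0: a good event.** Let $\mathcal E$ be the event that, for every node, score and $n\le\bar n$, the total over the first $n$ tests is within $\sqrt{n\ell}$ of the total of the conditional means. Whether a round is a test is decided before its price is drawn, and scores lie in $[-3,3]$. Azuma–Hoeffding and a union bound give
$$\mathbb P(\mathcal E^c)\le6JA(10L/\epsilon)^d\,\bar n\,e^{-\ell/18}\le\epsilon.$$
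All pathwise statements below are made on $\mathcal E$.

**Step 1: cuts are safe.** We use the following transfer property. Let $x,x'\in N(Q)$ for a level-$j$ node, let $\eta\in[\epsilon,1]$, and let $p$ have purchase probability at least $v/4$ at $x$. Then
$$\Delta(x,p)\le\eta\ \Longrightarrow\ \Delta(x',p')\le\eta+\epsilon\ \text{ for some }p'\in[0,1]\text{ with }|p'-p|\le w_j/20. \tag{5}$$
Indeed, $\rho(x,x')\le5r_j$. If $r_j=w_j/(100K)$, apply Lemma 3. Otherwise the two revenue curves differ by at most $\epsilon/2$ on $[0,1]$, and $p'=p$ works.

Let $\mathcal O(x)=\{p\in[0,1]:\Delta(x,p)\le\epsilon\}$. Its elements have purchase probability at least $v-\epsilon$. We claim that every node satisfies
$$\mathcal O(x)\subseteq I_Q\qquad\text{for all }x\in N(Q). \tag{6}$$

This holds at level 0. Suppose the top fifth of $I_Q$ is deleted. Then some tested context $x'\in Q$ has $M^+(x')>2\epsilon$ or $M^0(x')>2\epsilon$. In either case every price $p'\ge z_+$ has gap above $2\epsilon$ at $x'$: in the first by unimodality, and in the second because its revenue is below $v-2\epsilon$.

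By (5), for $x\in N(Q)$ the set $\mathcal O(x)$ has no element above $z_++w_j/20$. This is exactly where the deleted fifth begins. The bottom cut is symmetric. Neighborhoods shrink down the tree, so (6) follows.

Since $\mathcal O(x)\supseteq[p^*(x)-\epsilon,p^*(x)]$, no node of level $J$ is ever created.

**Step 2: survival certifies the midpoint.** We show that if $Q$ survives $n\ge1$ tests, then
$$\eta:=\max_{x\in N(Q)}\Delta(x,z)\le C\sqrt{\ell/n}. \tag{7}$$
Because $\epsilon\le\sqrt{\ell/n}$, survival implies that each of $M^+,M^-,M^0$ averages at most $4\sqrt{\ell/n}$ over the tested contexts. It therefore suffices to assume $\eta\ge C\epsilon$ and show that one of the three is at least $c\eta$ throughout $Q$.

Suppose first that the purchase probability at $z_+$ is below $v/4$ somewhere in $N(Q)$. It varies over $N(Q)$ by at most $5Lr_j\le v/4$, so $M^0\ge v/2$ on $Q$.

Otherwise, all prices up to $z_+$ have purchase probability at least $v/4$ throughout $N(Q)$. Let $x^\circ$ attain $\eta$, and suppose $p^*(x^\circ)<z$; the other case is symmetric. All prices at least $z$ then have gap at least $\eta$ at $x^\circ$. For any $x\in Q$, property (5) gives
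$$\Delta(x,p)>\eta-2\epsilon\ge\eta/2\qquad\text{for }p\in[z+w_j/20,\,z_+].$$
This segment has length $w_j/5$ and avoids $p^*(x)$, which lies in $I_Q$. By Lemma 2 the gap changes monotonically along it, by at least $c\eta$. One endpoint therefore has gap at least $\eta+c\eta-2\epsilon>\eta$.

If this were the left endpoint, unimodality would give $\Delta(x,z)>\eta$, which is impossible. So it is $z_+$, and $M^+(x)\ge c\eta-2\epsilon$. This proves (7).

Write $\Delta_s=\Delta(x_s,\tilde p_s)$. The gaps of the three test prices sum to $3\Delta(x,z)+M^+(x)+M^-(x)$. A node survives all its tests except possibly the last. Hence
$$\sum_{s\text{ a test of }Q}(\epsilon+\Delta_s)\le\epsilon\bar n+C\sqrt{\bar n\ell}+1\le C\ell/\epsilon. \tag{8}$$

**Step 3: shadows are shallow and small.** Let $r(s)=r_j$ if the leaf used in round $s$ has level $j$. We claim
$$H_s(x)\le C(\epsilon+\Delta_s)\ \text{ always},\qquad H_s(x)\le\epsilon\ \text{ if }\rho(x,x_s)\ge\sigma r(s). \tag{9}$$
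The first bound is trivial if $\Delta_s>v/2$. Otherwise it follows from Lemma 3 with $\eta=\max\{\epsilon,\Delta_s\}$, since $K\le\Lambda$.

For the second, put $a(x)=\min\mathcal O(x)$. By Lemma 3 and (6),
$$|a(x)-a(x')|\le K\rho(x,x'),\qquad |\tilde p_s-a(x_s)|\le100K\,r(s). \tag{10}$$
Thus $|\tilde p_s-a(x)|\le\Lambda\rho(x,x_s)$ whenever $\rho(x,x_s)\ge\sigma r(s)$.

There are at most $Ar_j^{-d}$ nodes at level $j$. By (8), the total regret in test rounds is at most
$$CA\ell^2(10L/\epsilon)^d/\epsilon. \tag{11}$$
By (8) and (9), their shadows satisfy
$$\int\max_{s\text{ a test}}H_s\,d\mu\le\epsilon+\sum_{j<J}Ar_j^{-d}\cdot\frac{C\ell}{\epsilon}\cdot A(\sigma r_j)^d\le\epsilon+\frac{CA^2\ell^2\sigma^d}{\epsilon}. \tag{12}$$

**Step 4: learning outruns the default prices.** Default rounds are unlimited in number, so their shadows cannot simply be summed. We argue instead around a fixed point $x$.

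Let $G_t(x)$ be the maximum of the gap of the intended default price at $x$ in round $t$ and of $H_s(x)$ over default rounds $s<t$. We prove that, for $\ell\le n\le\bar n$ and $t>5AJn(10L/\epsilon)^d$,
$$\mathbb P\Big(\mathcal E\text{ and }G_t(x)>C\sqrt{\ell/n}\Big)\le CA^5\ell^2n\sigma^d+\epsilon. \tag{13}$$

*An event that depends only on contexts.* Divide the initial rounds into consecutive windows $W_0,\dots,W_{J-1}$, with $|W_j|=\lceil4Anr_j^{-d}\rceil$. They all end before round $t$. Say that a round $s\in W_i$ *covers* the ball $B(x_s,\sigma r_i)$. A round is *fresh* if no earlier round covers its context. Any fixed point is covered with probability at most
$$\vartheta:=\sum_{i<J}|W_i|\,A(\sigma r_i)^d\le5A^2Jn\sigma^d.$$

Call a level-$j$ cell *near* if it meets $B(x,r_j)$. Near cells lie in $B(x,2r_j)$, so there are at most $A^3$ of them per level.

For a near cell $Q$ of level $j$, the expected number of arrivals during $W_j$ is $\nu=|W_j|\mu(Q)\ge4n$. By Chernoff's bound, there are at least $\nu/2$ arrivals except with probability $e^{-n/2}$. By independence, the expected number of these that are not fresh is at most $\nu\vartheta$. By Markov's inequality, at most $\nu/4$ are not fresh, except with probability $4\vartheta$.

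So, outside an event whose probability is bounded as in (13):

- the point $x$ is never covered;
- every near cell of level $j$ receives at least $n$ fresh arrivals during $W_j$, for every $j<J$.

Assume both from now on.

*Fresh arrivals can be tested.* Suppose that, for each $k<j$, all near nodes of level $k$ have been cut by the end of $W_k$. Parents of near cells are near, so all near nodes of level $j$ exist when $W_j$ starts. For $i\le j$, every round $s$ in or after $W_i$ satisfies
$$r(s)\le\max\{r_i,\rho(x,x_s)\}. \tag{14}$$
Indeed, if its leaf has level $k<i$, then that leaf is not near, so $\rho(x,x_s)>r_k$.

Consider a fresh arrival $x'$ during $W_j$ at a near leaf $Q$ of level $j$. Let $s\in W_i$ be an earlier round and put $\rho'=\rho(x',x_s)$. Then $\rho'>\sigma r_i$, and (14) gives $r(s)\le2r_i+\rho'$. By (6) and (10), every $p\in I_Q$ satisfies
$$|p-\tilde p_s|\le100Kr_j+K\rho'+100K\,r(s)\le300Kr_i+101K\rho'\le\Lambda\rho'.$$
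By Lemma 1(a), all three test prices are available. Hence by the end of $W_j$, each near node of level $j$ has been cut or has survived $n$ tests.

No level-$J$ node is created. There is therefore a first $j<J$ at which some near node $Q^*$ is uncut at the end of $W_j$. This node has survived $n$ tests, and (14) holds for all $i\le j$.

*All default rounds are harmless at $x$.* There are three cases.

1. If $s\in W_i$ with $i\le j$, then $\rho(x,x_s)\ge\sigma r(s)$, by (14) and because $x$ is not covered. So $H_s(x)\le\epsilon$.
2. If $s$ comes after $W_j$ and $\rho(x,x_s)>r_j$, then $r(s)\le\rho(x,x_s)$ by (14). Again $H_s(x)\le\epsilon$.
3. If $s$ comes after $W_j$ and $\rho(x,x_s)\le r_j$, then $x_s\in N(Q^*)$. Module III selects a node that has survived at least $n$ tests. By (6) and unimodality, projecting its midpoint onto the leaf's interval does not increase the gap. Now (7) and (9) give $H_s(x)\le C\sqrt{\ell/n}$.

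The third argument also applies to the intended default price at $x$ itself. This proves (13).

**Step 5: summation.** Apply (13) to $n=2^k\ell\le\bar n$. The largest such $k$ has $2^{-k/2}\in[\epsilon,2\epsilon]$. Since $G_t\le1$,
$$\mathbb EG_t(x)\le C\epsilon+C\sum_k2^{-k/2}\Big(\mathbf 1\{t\le5A\ell^22^k(10L/\epsilon)^d\}+A^5\ell^32^k\sigma^d\Big).$$
The sum of these bounds over $t\le T$ is at most the right side of (4).

By Lemma 1(b), the regret of a default round $t$ is at most $G_t(x_t)$ plus the largest shadow at $x_t$ of an earlier test. Both functions are determined before $x_t$ is drawn, so we may integrate them against $\mu$. Adding (11), $T$ times (12), and $O(T\epsilon)$ for $\mathcal E^c$ proves (4). ∎

**Upper bound in Theorem 5.** Take $\epsilon=\max\{T^{-1/(d+2)},\Lambda^{-\alpha}\}$. We have $\sigma^d\le C\Lambda^{-d}$ if $\kappa>0$, and $\sigma^d\le C(\Lambda\epsilon)^{-d}$ if $\kappa=0$. In both cases $\sigma^d\le C\epsilon^2$, and (4) gives the claim. ∎

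## 7 Beyond regular demand, and matching lower bounds

### 7.1 Pooled increments: proof of Theorem 6(a)

We run the two measurements of VAPE on unconstrained buyers and then commit. Put $\epsilon=\Lambda^{-d/(d+3)}$ and $n=\lceil C'\epsilon^{-d-2}\log\Lambda\rceil$, with $C'$ large. Then $n\Lambda^{-d}=O(\epsilon\log\Lambda)$, which tends to zero.

Call a round $t\le2n$ *free* if $x_t$ is at distance at least $1/\Lambda$ from all earlier contexts. Every price is available in a free round. In the other rounds up to $2n$, intend any price.

**There are enough free rounds.** Fix $Q\in\mathcal P(\epsilon)$. By Chernoff's bound, with high probability at most $Cn\epsilon^d$ of the first $n$ contexts fall within $1/\Lambda$ of $Q$. As long as this holds, they block mass at most $Cn\epsilon^d\Lambda^{-d}\le\mu(Q)/2$. A second Chernoff bound gives $cn\epsilon^d$ free arrivals in $Q$ by time $n$. Similarly, at least $n/4$ of the next $n$ rounds are free.

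For large $C'$, these events and the Hoeffding bounds below hold simultaneously with probability at least $1-1/\Lambda$.

**Calibration.** In the free rounds up to $n$, post a uniform price, so that $\mathbb E[o_t\mid x_t]=g(x_t)$. The cell averages $\bar g$ are within $2\epsilon$ of $g$ everywhere. So is the 1-Lipschitz function
$$\hat g(x)=\inf_{x'}\{\bar g(x')+\rho(x,x')\}\in[0,1].$$

**Demand.** In the free rounds among the next $n$, cycle through $\delta\in\epsilon\mathbb Z\cap[-1,1]$ and post $\hat g(x_t)+\delta$. Clipping this price to $[0,1]$ almost surely leaves the outcome unchanged. Each increment gets at least $cn\epsilon\ge cC'\epsilon^{-2}\log\Lambda$ observations, because $d\ge1$. Their bias is at most $2L\epsilon$.

We obtain an estimate $\hat D$ within $C\epsilon$ of $D$ on $[-1,1]$. For $u\in[0,1]$, let $\hat p(u)$ maximize $p\hat D(p-u)$ over $p\in\epsilon\mathbb Z\cap[0,1]$. Then
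$$\Delta(x,\hat p(u))\le C\big(\epsilon+|u-\hat g(x)|\big).$$

**Commitment.** Divide the line into intervals of length $\Lambda^{-1/2}$ with a uniformly random offset. On each, let $\varphi$ equal $\hat p(u)$, where $u$ is the point of $[0,1]$ nearest to the interval's midpoint. Modify $\varphi$ on the last $1/\Lambda$ of each interval by interpolating linearly to the next value.

The rule $\varphi\circ\hat g$ is $\Lambda$-Lipschitz. A given $\hat g(x)$ falls in an interpolated part with probability $\Lambda^{-1/2}$. So the expected gap of the rule is at most $C(\epsilon+\Lambda^{-1/2})$.

Use this rule for all intended prices after time $2n$. By Lemma 1(a), clipping occurs only within $1/\Lambda$ of the first $2n$ contexts, on a set of mass at most $2An\Lambda^{-d}$. Therefore
$$\mathbb ER_T\le2n+CT\big(\epsilon+\Lambda^{-1/2}+n\Lambda^{-d}\big),$$
which is the required bound.

In an ultrametric space, the balls of radius $\epsilon$ form a partition and lie more than $\epsilon\ge1/\Lambda$ apart. The rule that uses $\hat p(\hat g(x_B))$ on each ball $B$, for a chosen $x_B\in B$, is already $\Lambda$-Lipschitz. Its gap is at most $C\epsilon$. ∎

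### 7.2 Three hard demand curves

We use valuations $Y+u(x)$, where $Y\in[0.1,0.9]$ and $|u|\le\epsilon$ with $\epsilon$ small. Thus $g=\mathbb EY+u$. Let
$$\lambda_-(y)=\tfrac52(y-0.1),\qquad\lambda_+(y)=\frac2{0.9-y}.$$
Define three survival functions for $Y$:

- $S_1$ has hazard rate $\lambda_-$ below $0.5$ and $\lambda_+$ above. It is 1-regular.
- $S_2$ has hazard rate $\lambda_-$ below $0.4$, $1/y$ on $[0.4,0.6]$, and $\lambda_+$ above. It is 0-regular.
- $S_3$ equals $S_2$ outside $(0.4,0.6)$. Inside, it equals $\max\{S_2(0.6),(0.4/y)^2S_2(0.4)\}$, which is strictly less than $S_2$.

All three are 5-Lipschitz. The functions $\sqrt{S_i}$ and $\sqrt{1-S_i}$ are also Lipschitz, because the densities vanish linearly at both ends.

Under $S_1$, the optimal price is $1/2+u$, and the slope of revenue is bounded away from zero near it on both sides. Under $S_2$, the revenue of price $y+u$ is $0.4S_2(0.4)(1+u/y)$ for $y\in[0.4,0.6]$. The optimum is $0.4+\epsilon$ when $u=\epsilon$, and $0.6-\epsilon$ when $u=-\epsilon$. Passing to $S_3$ preserves these optima and only increases gaps.

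At a context with $u=\pm\epsilon$, call a price *wrong* unless it lies strictly on the same side of $1/2$ as the optimum. The preceding descriptions give two properties.

**(P1)** Every price within $\gamma$ of a wrong price has gap at least $c\epsilon$. Here $\gamma=\epsilon/2$ for $S_1$, and $\gamma=0.02$ for $S_2$ and $S_3$.

**(P2)** Under $S_3$, for all $|u|\le\epsilon$, every price in $[0.48,0.52]$ has gap at least $c$.

### 7.3 Early mistakes: the lower bound in Theorem 5

Take a maximal $4\epsilon$-separated set $\{b_i\}\subset\mathcal X$ and independent uniform signs $\omega_i$. Define
$$u_\omega(x)=\sum_i\omega_i\min\{\epsilon,(2\epsilon-\rho(x,b_i))_+\}.$$
This function is 1-Lipschitz and equals $\omega_i\epsilon$ on $B(b_i,\epsilon)$. By (1), the set $U=\bigcup_iB(b_i,\epsilon/2)$ has mass at least $c$.

For small constants $c_1,c_2$, put
$$n=\lfloor c_1\epsilon^{-d-2}\rfloor,\qquad h=c_2n^{-1/d}\asymp\epsilon^{1+2/d}.$$
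Call a round $s\le n$ a *mistake* if $x_s\in U$, the price $p_s$ is wrong, and no other context among the first $n$ lies within $4h$ of $x_s$. The balls $B(x_s,2h)$ around mistakes are disjoint. For small $\epsilon$, the function $u_\omega$ is constant on each $B(x_s,h)$.

**Lemma 7.** *For each of $S_1,S_2,S_3$ and every policy, the expected number of mistakes is at least $cn$.*

*Proof.* Fix the policy's random seed and all signs except $\omega_i$. Flipping $\omega_i$ affects a round only when its context lies in $B(b_i,2\epsilon)$. It then changes the square roots of the outcome probabilities by $O(\epsilon)$. Given any past, the Hellinger affinity of the next round is thus at least $1-C\epsilon^{d+2}$.

The two laws of the first $n$ rounds therefore have total variation distance at most $\sqrt{2Cn\epsilon^{d+2}}\le1/4$. Every price is wrong for at least one sign. So, given $x_s\in B(b_i,\epsilon/2)$, the price $p_s$ is wrong with probability at least $3/8$. Another context falls within $4h$ with probability at most $nA(4h)^d\le1/8$. Each round is therefore a mistake with probability at least $\mu(U)/4$. ∎

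First choose $\epsilon$ so that $n=T$, and use $S_1$. Each mistake costs $c\epsilon$, which gives regret $cT^{(d+1)/(d+2)}$.

Next take $\epsilon=c_3\Lambda^{-\alpha}$ with $c_3$ small. Use $S_1$ if $\kappa>0$ and $S_2$ if $\kappa=0$. In both cases $\Lambda h\le\gamma$. By (2) and (P1), every later buyer within $h$ of a mistake has gap at least $c\epsilon$. Each round after $n$ thus has expected regret at least $cn\cdot h^d\cdot\epsilon\ge c\epsilon$.

If $T\ge2n$, this gives $cT\Lambda^{-\alpha}$. If $T<2n$, then $\Lambda^{-\alpha}\le CT^{-1/(d+2)}$ and the first bound suffices. ∎

### 7.4 Crossing the valley: proof of Theorem 6(b) and (c)

Use $S_3$. Put $\tau=1/(200\Lambda)$ and $t_1=\lceil C\Lambda^d\log\Lambda\rceil\le T/2$. By (1) and a union bound over a $\tau/2$-net, the first $t_1$ contexts are $\tau$-dense with probability at least $1-1/\Lambda$. Work on this event.

The function
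$$P(x)=\min_{s\le t_1}\{p_s+\Lambda\rho(x,x_s)\}$$
is $\Lambda$-Lipschitz and agrees with the first $t_1$ prices. By (2), every later price is within $0.01$ of $P(x_t)$. This has two consequences for later buyers.

- Wherever $P$ is wrong, the gap is at least $c\epsilon$, by (P1).
- Within $2\tau$ of a point where $P=1/2$, the gap is at least $c$, by (P2).

For (b), use the instances of Section 7.3 with $\epsilon=\Lambda^{-d/(d+3)}$. For large $\Lambda$ we have $n\le t_1$ and $2\tau\le h$. Let $s$ be a mistake.

If $P$ is wrong throughout $B(x_s,h)$, this ball contributes at least $c\epsilon h^d\ge c\Lambda^{-d}$ to the expected regret of each later round. Otherwise, by connectedness, $P=1/2$ somewhere in the ball. Then $B(x_s,2h)$ contributes at least $c\tau^d\ge c\Lambda^{-d}$.

These balls are disjoint, and restricting to the density event removes at most $n/\Lambda$ mistakes in expectation. Each later round therefore has expected regret at least $cn\Lambda^{-d}\ge c\epsilon$.

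For (c), put $\epsilon=\Lambda^{-1/2}$. Let $u$ depend only on the first coordinate, with period $6\epsilon$. It has plateaus of length $\epsilon$ at heights $\pm\epsilon$, joined by ramps of slope $\pm1$.

Consider a segment parallel to the first axis that covers one period and contains both plateaus. If $P\ne1/2$ throughout the segment, then $P$ is wrong on a whole plateau, and the gap integrates to at least $c\epsilon^2$. Otherwise the gap integrates to at least $c\tau\ge c\epsilon^2$. Summing over periods and integrating over the other coordinates gives expected regret $c\epsilon$ in each later round. ∎

## 8 Conclusion: limitations and open problems

Fairness across time makes the cost of experimentation permanent, and our theorems measure that cost. It is smallest when optimal prices vary no faster than a constant times valuations, because experiments can then narrow as quickly as the cells do.

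The results require i.i.d. contexts satisfying (1), nonnegative valuations, and the same metric for smoothness and fairness. Logarithmic gaps remain. Theorem 6 concerns long horizons and does not address the unconstrained minimax conjecture of Intrinsic-VAPE. For irregular demand, we also leave open the exact exponent on ultrametric spaces and the exponent against the best fair rule.

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optimization*.
- N. Chen, G. Gallego (2021). Nonparametric pricing analytics with customer covariates. *Operations Research*.
- X. Chen, D. Simchi-Levi, Y. Wang (2023). Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528.
- R. Cole, T. Roughgarden (2014). The sample complexity of revenue maximization. *STOC*.
- S. Das, S. Dhamal, G. Ghalme, S. Jain, S. Gujar (2022). Individual fairness in feature-based pricing for monopoly markets. arXiv:2202.12844.
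- C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel (2012). Fairness through awareness. *ITCS*.
- S. Gupta, V. Kamble (2021). Individual fairness in hindsight. *JMLR*. arXiv:1812.04069.
- H. Heidari, A. Krause (2018). Preventing disparate treatment in sequential decision making. *IJCAI*.
- T. Hytönen, A. Kairema (2012). Systems of dyadic cubes in a doubling metric space. *Colloquium Mathematicum*.
- L. Lemma, F. Detective (2026). Intrinsic-VAPE: Contextual dynamic pricing on doubling metrics with cross-learned demand.
- E. J. McShane (1934). Extension of range of functions. *Bulletin of the AMS*.
- P. Rigollet, A. Zeevi (2010). Nonparametric bandits with covariates. *COLT*.
- J. Salem, S. Gupta, V. Kamble (2021). Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
- M. Tullii, S. Gaucher, N. Merlis, V. Perchet (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*. arXiv:2406.11316.
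- G. Xue, F. Wang, F. Jiang, Z. Zhao, Y. Yu (2026). Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.
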